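# Optimal Differential Privacy Bounds for Quantum and Quantum-Inspired Recommendation Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much differential privacy (DP) the Kerenidis–Prakash recommendation algorithm and Tang's classical analogue obtain from their own sampling. For $m$ users, $n$ items and an incoherent database of low rank $k$, Li, Ying and Guan state the bounds $\varepsilon=O(\sqrt{k/n})$ and $\delta=O(k^2/\min^2\{m,n\})$. For a rank-$k$ database we prove
$$\varepsilon=O(k/n),\qquad \delta=O\big(k^2/(n\min\{m,n\})\big),$$
with no spectral gap assumption, and we show that both parameters are optimal. Above rank $k$ the earlier bound can fail, already at rank $k+1$. We replace it by a bound for databases of any rank with a spectral gap, which also covers repeated queries, quantum outputs and user-level changes. Finally, a soft singular value threshold and a timeout give pure DP on every database.

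## 1 Introduction

The recommendation algorithm of Kerenidis and Prakash [2] is a central example in quantum machine learning, as is its classical counterpart due to Tang [3]. Both recommend an item by sampling from one row of a low-rank approximation of the preference matrix.

Recommendations can reveal the ratings behind them [5], and the usual defence is to add noise. Li, Ying and Guan [1] proposed that the sampling step of these two algorithms already provides privacy. Their main theorem states that, for low-rank incoherent inputs, one recommendation satisfies
$$\Big(O\big(\sqrt{k/n}\big),\ O\big(k^2/{\min}^2\{m,n\}\big)\Big)\text{-DP}.\tag{1}$$
We know of no later improvement and of no lower bound. This leaves a question:

> *Exactly how private are these algorithms, and which conditions on the data does their privacy need?*

**Theorem 1 (Main Result Preview, Informal).**

1. *If two neighbouring databases are incoherent and one has rank $k$, both algorithms satisfy*
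$$\Big(O(k/n),\ O\big(k^2/(n\min\{m,n\})\big)\Big)\text{-DP}.$$
*Neither parameter can be reduced by more than a constant factor while keeping the other.*
2. *For dense, well-conditioned databases of any rank, with cutoff $k=\operatorname{polylog}(m,n)$ and $0<\varepsilon\le1$, releasing $N$ recommendations for every user costs $\delta=\tilde O\big(N/(\varepsilon n\min\{m,n\})\big)$ in total.*
3. *A variant with a soft threshold and a timeout satisfies DP with $\delta=0$ on all databases.*

**Technical challenge and our technique.** A first-order expansion of the truncated singular value decomposition (SVD) is not enough, because a rating changes by 1 and the remainder depends on the singular values. We use an exact formula that contains no singular values. It shows that, outside the changed column, every entry of the reconstruction moves by $O(k/n)$. We then observe that a nonzero row of an incoherent binary matrix of rank $k$ has $\Omega(n/k)$ ones. The first fact controls $\varepsilon$, and the two together control $\delta$.

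**Comparison to the previous bound.** The statement in [1] does not quantify "low-rank", and its proof takes $k$ to be around the rank of the database. At rank $k$, part 1 improves $\varepsilon$ quadratically and multiplies $\delta$ by $\min\{1,m/n\}$. If both databases may have rank $k+1$, then (1) is false: with $m\approx n$, its value of $\varepsilon$ forces $\delta=\Omega((k/n)^{3/2})$. Parts 2 and 3 treat this wider setting. Our proofs do not rely on those of [1].

Our contributions are:

1. **Optimal privacy parameters at rank $k$** (Theorems 2 and 5).
2. **Guarantees at any rank against stronger adversaries**, with matching dependence on $\varepsilon$ and on the number of queries (Theorems 3 and 6).
3. **Pure DP without data conditions**, with a lower bound against all mechanisms (Theorems 4 and 7).

**Organization of the paper.** Sections 2–4 give the background, the algorithms and the threat model. Section 5 develops the perturbation tools and Section 6 proves the privacy guarantees. Section 7 states the lower bounds, which are proved in Appendix A.

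## 2 Preliminaries

### 2.1 Quantum Computation

A nonzero vector $y$ is encoded as the state $|y\rangle=|y|^{-1}\sum_j y_j|j\rangle$. Measuring this state returns $j$ with probability $y_j^2/|y|^2$. We call this the *$\ell^2$ distribution* of $y$. Any test on a state $|y\rangle$ accepts with probability $\langle y|M|y\rangle$ for some $0\preceq M\preceq I$.

### 2.2 Linear Algebra

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $T_i$ for row $i$ of $T$, and $J$ for an all-ones matrix. The notation $\tilde O$ hides factors polylogarithmic in $m,n$.

Fix an SVD of each matrix $T$, breaking ties arbitrarily, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $P$ and $Q$ project onto the first $k$ left and right singular vectors. The truncation $T_{\le k}=PT=TQ$ is a best approximation of rank at most $k$ (Eckart–Young). Primed symbols refer to a second matrix $T'$.

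### 2.3 Recommendation Problem

A database is a matrix $T\in\{0,1\}^{m\times n}$, where $T_{ij}=1$ records that user $i$ likes item $j$. Following [6], $T$ is *$\mu$-incoherent* if
$$\max_iP_{ii}\le a:=\frac{\mu k}{m},\qquad \max_jQ_{jj}\le b:=\frac{\mu k}{n}.$$
This follows from the condition in [1] that the left and right singular vectors have entries bounded by $\sqrt{\mu/m}$ and $\sqrt{\mu/n}$. It gives $|Qe_j|\le\sqrt b$ and $|Q_{jj'}|\le b$, and likewise for $P$ with $a$.

### 2.4 Differential Privacy

Distributions $\pi,\pi'$ are *$(\varepsilon,\delta)$-close* if every event $A$ satisfies $\pi(A)\le e^\varepsilon\pi'(A)+\delta$ and $\pi'(A)\le e^\varepsilon\pi(A)+\delta$. Equivalently,
$$\sum_j\big(\pi(j)-e^\varepsilon\pi'(j)\big)_+\le\delta\quad\text{and}\quad\sum_j\big(\pi'(j)-e^\varepsilon\pi(j)\big)_+\le\delta.\tag{2}$$
An algorithm is $(\varepsilon,\delta)$-DP if its outputs on neighbouring databases are $(\varepsilon,\delta)$-close [4]. As in [1], a guarantee under data conditions concerns the pairs that meet those conditions.

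## 3 Quantum and Quantum-Inspired Recommendation Algorithms

We use the model of [1], which omits the approximation errors of both algorithms.

**Definition 1.** On input $(T,i)$, the quantum algorithm $\mathcal A^k_{\rm RQ}$ prepares and measures $|(T_{\le k})_i\rangle$. The quantum-inspired algorithm $\mathcal A^k_{\rm RC}$ samples from the $\ell^2$ distribution of $(T_{\le k})_i$.

The original algorithms filter singular values by a threshold and allow a transition window around it. Chia et al. [7] describe this by a Lipschitz function of $T^\top T$. Our unconditional result uses that description.

**Definition 2.** A *$K$-filter* is a function $\psi:[0,mn]\to[-1,1]$ with $\psi(0)=0$ and Lipschitz constant at most $K/(mn)$, chosen independently of the data. Its reconstruction of $T$ is $F=T\psi(T^\top T)$.

There are two main examples.

- The *ramp at $\tau$* is $0$ below $\tau^2/2$, is $1$ above $\tau^2$, and is linear in between. It has $K=2mn/\tau^2$. If $\sigma_k^2\ge\tau^2\ge2\sigma_{k+1}^2$, then $F=T_{\le k}$.
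- A polynomial of degree $g$ that vanishes at $0$ and is bounded by $1$ on $[0,mn]$ is a $2g^2$-filter, by Markov's inequality for polynomials. Quantum singular value transformation [8] implements such filters.

A *trial* proceeds with probability $|T_i|^2/n$, prepares $|T_i\rangle$, applies the filter by postselection, and measures. It returns $j$ with probability $F_{ij}^2/n$ and otherwise fails. We add a timeout to the usual loop of repeating trials until one succeeds.

**Algorithm 1 (Recommendation with timeout parameter $\zeta>0$).**

1. With probability $\zeta^2/(1+\zeta^2)$, stop and return $\bot$.
2. Run a trial. Return its item if it succeeds, and otherwise go to step 1.

Call this algorithm $\mathcal A^\bot$. Summing a geometric series gives
$$\Pr(j)=\frac{F_{ij}^2}{|F_i|^2+n\zeta^2},\qquad \Pr(\bot)=\frac{n\zeta^2}{|F_i|^2+n\zeta^2}.\tag{3}$$
Given that it returns an item, $\mathcal A^\bot$ samples exactly from the $\ell^2$ distribution of $F_i$. The variant $\mathcal A^{\rm unif}$ replaces $\bot$ by a uniformly random item.

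## 4 Threat Model

**Service and adversary.** A trusted server holds $T$. The basic adversary names a user and sees one output. The *adaptive adversary* makes at most $N_i$ queries for user $i$, where the budgets $N_i$ are fixed in advance. It may also receive the unmeasured output states and measure them jointly. Neither adversary sees running times.

**Neighbouring relation.** Unless stated otherwise, neighbours differ in one record:
$$T'=T+E,\qquad E=s\,e_pe_q^\top,\quad s\in\{-1,1\}.$$
*User-level* neighbours differ arbitrarily in row $p$. In that case the adversary may query every user except $p$, as in joint DP [19].

## 5 Perturbation Methods for SVD

### 5.1 An Exact Formula at Rank $k$

Suppose $\operatorname{rank}T\le k$, and put $R=T'-T'_{\le k}$. Then $\operatorname{rank}R\le1$, $P'R=0$ and $RQ'=0$.

Consider the matrix $E-R=T'_{\le k}-T$. It vanishes when multiplied by $I-P'$ on the left and $I-Q$ on the right. It also vanishes when multiplied by $I-P$ on the left and $I-Q'$ on the right. Hence
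$$R(I-Q)=(I-P')E(I-Q),\qquad (I-P)R=(I-P)E(I-Q').\tag{4}$$

**Lemma 1.** *Let $T,T'$ be $\mu$-incoherent neighbours with $\operatorname{rank}T\le k$ and $a,b\le1/20$. Then*
$$T'_{\le k}-T=E-c\,(I-P')E(I-Q')$$
*for a scalar $c$ with $|c-1|\le3\min\{a,b\}$.*

*Proof.* Since $a,b<1$, both right-hand sides in (4) are nonzero. So $R$ has rank one, its column space is spanned by $(I-P')e_p$, and its row space is spanned by $(I-Q')e_q$. This gives $R=c(I-P')E(I-Q')$ for some $c\neq0$.

Substituting into the second identity of (4) yields $c(I-P)(I-P')e_p=(I-P)e_p$. Its $p$-th coordinate reads
$$\frac1c=1-\frac{e_p^\top(I-P)P'e_p}{1-P_{pp}}.$$
The numerator has absolute value at most $P'_{pp}+|Pe_p||P'e_p|\le2a$. Therefore $|c-1|\le2a/(1-3a)\le3a$. Transposing gives $|c-1|\le3b$. ∎

The proof shows that $R\ne0$. Thus two incoherent neighbours cannot both have rank at most $k$, which is why we put the rank condition on only one of them.

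Unless $\sigma_k(T)$ is very small, incoherence of $T'$ is automatic. The next lemma proves this, and bounds the remainder of the standard first-order expansion [1, 9].

**Lemma 2.** *Let $T$ be $\mu$-incoherent of rank $k$, with $\sigma:=\sigma_k(T)-1\ge2\max\{\sqrt{m/n},\sqrt{n/m}\}$. Then every neighbour $T'$ is $4\mu$-incoherent, and*
$$\big|T'_{\le k}-T-(PE+EQ-PEQ)\big|\le2(\sqrt a+\sqrt b)/\sigma.$$

*Proof.* Weyl's inequality gives $\sigma_k(T')\ge\sigma$, so $|Q'z|\le|P'T'z|/\sigma$ for every $z$. Also $T'(I-Q)=E(I-Q)$. Since $Q$ and $Q'$ have equal rank,
$$\|Q'-Q\|=\|Q'(I-Q)\|\le|P'e_p|/\sigma.$$
By symmetry, $\|P'-P\|\le|Q'e_q|/\sigma$.

Let $\mu'$ be the least incoherence parameter of $T'$. Then
$$|Q'e_j|\le\sqrt{\mu k/n}+\sqrt{\mu'k/m}/\sigma\le\big(\sqrt\mu+\tfrac12\sqrt{\mu'}\big)\sqrt{k/n},$$
and similarly for $P'$. Hence $\mu'\le4\mu$.

By (4) and $RQ'=0$, the remainder equals
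$$(I-P)E(I-Q)-R=(P'-P)E(I-Q)+R(Q'-Q).$$
Eckart–Young gives $|R|\le|T'-T|=1$, and the bound follows. ∎

### 5.2 Matrices of Any Rank

Put $G=T^\top T$, and suppose each row of $T$ and $T'$ has at most $D$ ones. The entries of $G'-G=T_p'^\top T'_p-T_p^\top T_p$ lie in $\{0,\pm1\}$. Counting the nonzero entries gives
$$|G'-G|\le\sqrt{2D}\ \text{ (record level)},\qquad |G'-G|\le\sqrt2\,D\ \text{ (user level)}.\tag{5}$$

We combine (5) with two known inequalities. The first is a form of the Davis–Kahan theorem [10, 11], and the second is due to Kittaneh [12].

**Lemma 3.** *Let $G,G'$ be symmetric matrices, and let $Q,Q'$ project onto their top $k$ eigenvectors.*

1. *If $\Gamma=\lambda_k(G)-\lambda_{k+1}(G)>0$, then $|Q'-Q|\le2|G'-G|/\Gamma$.*
2. *If $\psi$ is $\Lambda$-Lipschitz, then $|\psi(G')-\psi(G)|\le\Lambda|G'-G|$.*

*Proof.* Let $(\lambda_\ell,v_\ell)$ be the eigenpairs of $G$. The numbers $t_\ell=v_\ell^\top Q'v_\ell$ lie in $[0,1]$ and sum to $k$. Thus
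$$\operatorname{tr}G(Q-Q')=\sum_{\ell\le k}\lambda_\ell(1-t_\ell)-\sum_{\ell>k}\lambda_\ell t_\ell\ge\Gamma\sum_{\ell\le k}(1-t_\ell)=\frac\Gamma2|Q-Q'|^2.$$
Adding $\operatorname{tr}G'(Q'-Q)\ge0$ and applying Cauchy–Schwarz proves part 1.

For part 2, we have $v_j'^\top(\psi(G')-\psi(G))v_\ell=(\psi(\lambda'_j)-\psi(\lambda_\ell))\,v_j'^\top v_\ell$. Its absolute value is at most $\Lambda|v_j'^\top(G'-G)v_\ell|$. Square and sum over $j,\ell$. ∎

### 5.3 From Perturbation to Privacy

For $\varepsilon>0$ define
$$\delta_S(\varepsilon)=\min\Big\{\sqrt S,\ \frac{S}{1-e^{-\varepsilon}}\Big\}.$$
The next lemma applies the fidelity bound of Hirche, Rouzé and Stilck França [13, Lemma II.3] to product states. We include a direct proof.

**Lemma 4.** *Suppose a query for user $i$ returns $|y_i\rangle$ on $T$ and $|y'_i\rangle$ on $T'$, or a fixed measurement of that state. If $|y'_i-y_i|\le\theta_i|y_i|$, the two views of the adaptive adversary are $(\varepsilon,\delta_S(\varepsilon))$-close with $S=\sum_iN_i\theta_i^2$.*

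*Proof.* The adversary can be simulated from the state $\Phi=\bigotimes_i|y_i\rangle^{\otimes N_i}$, or from $\Phi'$ respectively. The sine of the angle between $y_i$ and $y'_i$ is at most $\theta_i$. Hence $\nu:=1-|\langle\Phi|\Phi'\rangle|^2\le S$.

The required $\delta$ is at most the largest eigenvalue $\lambda$ of $|\Phi\rangle\langle\Phi|-e^\varepsilon|\Phi'\rangle\langle\Phi'|$. We may assume $\nu>0$. On the span of the two states, this operator has trace $1-e^\varepsilon$ and determinant $-e^\varepsilon\nu$. So $\lambda\in(0,1]$ and
$$\lambda(\lambda+e^\varepsilon-1)=e^\varepsilon\nu.$$
The left side is at least $\lambda(e^\varepsilon-1)$ and at least $e^\varepsilon\lambda^2$. This gives both bounds. The argument is symmetric in $\Phi$ and $\Phi'$. ∎

## 6 Differential Privacy of the Algorithms

### 6.1 Main Result

**Theorem 2 (Main Result).** *Let $T,T'$ be $\mu$-incoherent neighbours with $\operatorname{rank}T\le k$. Suppose $a=\mu k/m$ and $b=\mu k/n$ are at most $1/20$. For every user $i$ with $T_i\ne0$, the outputs of $\mathcal A^k_{\rm RQ}$ (or $\mathcal A^k_{\rm RC}$) on $T$ and $T'$ are*

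1. *$\big(12b,\ 14b(a+b)\big)$-close;*
2. *$\big(16(a+b),\ 4b^2+24a^2b\big)$-close;*
3. *$(0,\ 14b)$-close.*

*For $\mu=O(1)$, part 1 gives $\varepsilon=O(k/n)$ and $\delta=O\big(k^2/(n\min\{m,n\})\big)$.*

The condition $T_i\ne0$ is also assumed in [1], and is needed for the output to be defined.

*Proof.* Let $\Delta=(T'_{\le k}-T)_i$. By Lemma 1,
$$s\Delta_j=\mathbf 1_{i=p}\mathbf 1_{j=q}-c\,(I-P')_{ip}(I-Q')_{qj},\qquad 0<c\le1.15.$$
For $j\ne q$ this gives $|\Delta_j|\le c|Q'_{qj}|$. For $j=q$ and $i\ne p$ it gives $|\Delta_q|\le ca$. For $j=q$ and $i=p$ it gives
$$|\Delta_q|=|1-c(1-P'_{pp})(1-Q'_{qq})|\le a+b+|1-c|.$$
In all cases,
$$\max_{j\ne q}|\Delta_j|\le2b,\qquad\sum_{j\ne q}\Delta_j^2\le2b,\qquad|\Delta_q|\le3(a+b)\le0.3.\tag{6}$$

*The row has many ones.* Let $C$ be the support of $T_i$, and let $d=|C|$. For $j\in C$ we have $1=T_iQe_j\le\sqrt d\sqrt b$. Hence $d\ge1/b$.

*The normalization is stable.* Put $Z=|T_i+\Delta|^2$. By (6),
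$$|Z-d|\le4bd+6(a+b)+2b+9(a+b)^2\le4bd+1\le5bd.$$
Since $5b\le1/4$, it follows that
$$Z\ge\frac{3d}4\ge\frac3{4b},\qquad|\ln(Z/d)|\le7b.\tag{7}$$

*Items outside $C$.* Let $\pi,\pi'$ be the two output distributions. Then $\pi(C^c)=0$, and
$$\pi'(C^c)\le\frac{|\Delta|^2}{Z}\le\frac{4b}3\big(2b+18a^2+18b^2\big)\le4b^2+24a^2b.\tag{8}$$

*Items in $C$.* Here $\pi(j)=1/d$ and $\pi'(j)=(1+\Delta_j)^2/Z$. We use $|\ln(1+u)|\le|u|/(1-|u|)$ with (6) and (7) to get
$$\Big|\ln\frac{\pi'(j)}{\pi(j)}\Big|\le\begin{cases}5b+7b,&j\ne q,\\ 9(a+b)+7b,&j=q.\end{cases}\tag{9}$$
Equations (8) and (9) prove part 2.

For part 1, take $\varepsilon=12b$. By (9), the only item of $C$ that can contribute to (2) is $q$. If $q\in C$, then (7) gives
$$\pi'(q)-e^\varepsilon\pi(q)\le\frac{(1+\Delta_q)^2-1}{Z},\qquad\pi(q)-e^\varepsilon\pi'(q)\le\frac{1-(1+\Delta_q)^2}{d}.$$
Both quantities are at most $\frac{4b}3\cdot2.3\,|\Delta_q|\le10b(a+b)$. The bound in (8) is at most $4b(a+b)$. Adding the two proves part 1.

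Finally, $(\varepsilon,\delta)$-close distributions have total variation distance at most $\varepsilon+\delta$. So part 1 implies part 3. ∎

### 6.2 Databases of Any Rank

**Theorem 3.** *Let $T$ be a $\mu$-incoherent database of any rank, with $\Gamma=\sigma_k^2-\sigma_{k+1}^2>0$. Let $T'$ be any neighbour, and suppose both have at most $D$ ones per row. Put $r_i=|(T_{\le k})_i|$ and*
$$\theta_i=\frac{\mathbf 1_{i=p}\sqrt b+3D/\Gamma}{r_i}\ \text{ (record level)},\qquad\theta_i=\frac{3D^{3/2}}{\Gamma r_i}\ \text{ (user level, }i\ne p).$$
*Assume $\theta_i\le1/2$ for every queried user. The following hold for both algorithms of Definition 1.*

1. *For every $\varepsilon>0$, the views of the adaptive adversary are $(\varepsilon,\delta_S(\varepsilon))$-close with $S=\sum_iN_i\theta_i^2$.*
2. *At record level, put $\eta=b+3D/\Gamma$ and fix $\phi\ge2\eta$. Let $L=\{j:|(T_{\le k})_{ij}|<\phi\}$, and let $\omega$ be the probability on $T$ of recommending an item of $L$ to user $i$. One query for $i$ gives outputs that are*
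$$\big(3\eta/\phi+3\theta_i,\ 8(\omega+\theta_i^2)\big)\text{-close}.$$
*If $L$ is empty, $\delta$ can be taken to be $0$.*

*Proof.* Decompose the change in row $i$ as
$$(T'_{\le k}-T_{\le k})_i=(T'_i-T_i)Q+T'_i(Q'-Q).\tag{10}$$
The first term vanishes unless $i=p$. At record level it then has norm at most $\sqrt b$ and entries bounded by $b$. By Lemma 3 and (5), the second term has norm at most $3D/\Gamma$ at record level and $3D^{3/2}/\Gamma$ at user level. Lemma 4 now gives part 1.

For part 2, equation (10) shows that each entry moves by at most $\eta$. So each entry outside $L$ changes by a factor within $1\pm\eta/\phi$, while the row norm changes by a factor within $1\pm\theta_i$. We have $2|\ln(1+u)|\le3|u|$ for $|u|\le1/2$. Hence the log-likelihood ratio outside $L$ is at most $3\eta/\phi+3\theta_i$ in absolute value.

The set $L$ has probability $\omega$ on $T$. On $T'$ its probability is at most $(\sqrt\omega+\theta_i)^2/(1-\theta_i)^2\le8(\omega+\theta_i^2)$. ∎

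### 6.3 All Databases

**Theorem 4.** *Fix a $K$-filter and $\zeta>0$. The following hold on all of $\{0,1\}^{m\times n}$.*

1. *One query to $\mathcal A^{\rm unif}$ is $\Big(\dfrac{5K}{\zeta\min\{m,n\}},\,0\Big)$-DP.*
2. *With up to $N$ adaptive queries for each user, $\mathcal A^\bot$ is $(\varepsilon,\delta_S(\varepsilon))$-DP for every $\varepsilon>0$, where*
$$S=\frac{N}{\zeta^2n}\Big(\frac{2K}n+\frac{4K^2}m\Big)\ \text{ (record level)},\qquad S=\frac{2NK^2}{\zeta^2m}\ \text{ (user level)}.$$

*Proof.* Put $\Lambda=K/(mn)$, and let $(\lambda_\ell,v_\ell)$ be the eigenpairs of $G$. We have $|\psi(\lambda)|\le\min\{1,\Lambda\lambda\}$ and $G_{jj}\le m$. Therefore
$$|\psi(G)_{qj}|\le\Lambda\sum_\ell\lambda_\ell|v_{\ell q}||v_{\ell j}|\le\Lambda\sqrt{G_{qq}G_{jj}}\le\frac Kn,\qquad|\psi(G)e_q|^2\le\Lambda G_{qq}\le\frac Kn.$$
These bounds take the place of incoherence. As in (10),
$$F'_i-F_i=(T'_i-T_i)\psi(G)+T'_i\big(\psi(G')-\psi(G)\big).$$
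Apply Lemma 3 and (5) with $D=n$. The second term has norm at most $\sqrt2K/m$ at record level and $\sqrt{2n}\,K/m$ at user level.

For part 1, every entry of $F_i$ thus moves by at most $\xi=K/n+\sqrt2K/m$. By (3), $\mathcal A^{\rm unif}$ returns $j$ with probability proportional to $F_{ij}^2+\zeta^2$. The function $u\mapsto\ln(u^2+\zeta^2)$ is $(1/\zeta)$-Lipschitz. So each weight, and hence the sum of the weights, changes by a factor within $e^{\pm\xi/\zeta}$. This gives $\varepsilon\le2\xi/\zeta\le5K/(\zeta\min\{m,n\})$.

For part 2, the distribution (3) is the $\ell^2$ distribution of $y_i=(F_i,\zeta\sqrt n)$, and $|y_i|^2\ge\zeta^2n$. At record level, $\sum_i|F'_i-F_i|^2\le2K/n+4K^2/m$. At user level, $\sum_{i\ne p}|F'_i-F_i|^2\le2nK^2/m$. Apply Lemma 4. ∎

### 6.4 Discussion

**Many recommendations.** By "dense and well-conditioned" in Theorem 1 we mean that $\mu=O(1)$, $\Gamma=\Omega(mD/k)$ and $r_i^2=\Omega(n/k)$ for all $i$. These are the values for $k$ equal communities of users and items. For $N$ queries per user, Theorem 3 gives
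$$S=O\Big(N\Big(\frac{k^2}{n^2}+\frac{k^3}{mn}\Big)\Big).$$
Suppose $m\ge n$ and $k$ is polylogarithmic. Then every user can receive $n^{2-\alpha}$ recommendations, for any fixed $\alpha>0$, while the total $\varepsilon$ and $\delta$ both tend to zero. Advanced composition [4] applied to (1) keeps $\varepsilon$ bounded for only $O(n)$ recommendations in total.

**Noisy data.** In the same regime, part 2 of Theorem 3 with constant $\phi$ gives $\varepsilon=O(k/\min\{m,n\})$ at any rank. Noise adds to $\delta$ a multiple of the probability of recommending a low-scoring item.

**Pure privacy.** Let $m\ge n$, let $K$ be polylogarithmic, and take $\zeta=n^{-1/2}$. Theorem 4 gives $(\tilde O(n^{-1/2}),0)$-DP. This matches the $\varepsilon$ of (1), with $\delta=0$ and no data conditions. The timeout occurs with probability at most $1/|F_i|^2$, which is $O(k/n)$ when $|F_i|^2=\Omega(n/k)$.

## 7 Lower Bounds and Comparison

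### 7.1 Lower Bounds

**Theorem 5.** *Let $k\ge2$, $m=kh$ and $n=kw$. Suppose the outputs are $(\varepsilon,\delta)$-close for all pairs and users covered by Theorem 2 with $\mu=4$. As $\min\{h,w\}\to\infty$, uniformly in $k$:*

1. *$\delta\ge(1-o(1))\big(1/w^2+1/(wh^2)\big)$, whatever $\varepsilon$ is;*
2. *$\delta\ge(1-o(1))/(hw)$ if $\varepsilon\le1/h$;*
3. *$\delta\ge(1-o(1))/(4w)$ if $\varepsilon\le1/(2w)$.*

Here $a=4/h$ and $b=4/w$, so all three parts of Theorem 2 are tight up to constants. The best $\delta$ has order $b$ for $\varepsilon\ll b$, order $ab$ for $b\ll\varepsilon\ll a$, and order $b^2+a^2b$ for $\varepsilon\gg a+b$.

**Theorem 6.** *Let $k\ge2$, $h\ge5$, $m=kh+1$, $n=kw$ and $1\le d\le w$. There is a family of $3$-incoherent databases of rank at most $k+1$, with $D\le2w$, $\Gamma\ge(h-2)w$ and $r_p^2\ge d^2/w$, on which the algorithms of Definition 1 obey the following bounds.*

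1. *For $N\le d^2$ queries for user $p$ and $0<\varepsilon\le1$, record-level privacy requires*
$$\delta\ge\tfrac1{22}\min\{\sqrt S,\ S/\varepsilon\},\qquad S=N/d^2.$$
2. *If $d=w$ is even, user-level privacy of one query requires $\delta\ge1/(9(h+1)^2)$ for every $\varepsilon$.*

*Without a gap condition, $\varepsilon+\delta=\Omega(1)$ is necessary, even for $k=2$ and $5$-incoherent databases of rank at most $4$ with all $r_i^2=\Omega(n)$.*

When $h^2\ge w$, Theorem 3 gives $\theta_p=O(1/d)$ on this family. Its dependence on $N$, $\varepsilon$ and the row norm is therefore optimal. At user level it gives $\theta_i=O(1/h)$, which part 2 matches for constant $\varepsilon$.

**Theorem 7.** *Let $m\ge11$ be odd, let $n$ be even, and let $4/n^2\le\gamma\le1/9$. Use the ramp with $K=10$. Suppose an $(\varepsilon,0)$-DP mechanism is within total variation distance $\gamma$ of the $\ell^2$ distribution of $F_i$ whenever $|F_i|^2\ge n/2$. Then $\varepsilon\ge1/(3n\sqrt\gamma)$.*

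For $m\ge n$, the algorithm $\mathcal A^{\rm unif}$ with $\zeta^2=\gamma/2$ meets this accuracy requirement with $\varepsilon\le71/(n\sqrt\gamma)$. In this setting it is optimal among all mechanisms up to a constant.

### 7.2 Comparison of Guarantees

The table takes $\mu=O(1)$.

| Result | Data condition | Released | $\varepsilon$ | $\delta$ |
|---|---|---|---|---|
| Stated in [1] | low rank, incoherent | one item | $O(\sqrt{k/n})$ | $O(k^2/\min^2\{m,n\})$ |
| Theorem 2 | rank $k$, incoherent | one item | $O(k/n)$ | $O(k^2/(n\min\{m,n\}))$ |
| Theorem 3 | any rank, as in Section 6.4 | $N$ states per user | any $\varepsilon\le1$ | $O\big(\frac N\varepsilon(\frac{k^2}{n^2}+\frac{k^3}{mn})\big)$ |
| Theorem 4 ($\mathcal A^{\rm unif}$) | none | one item | $O(K/(\zeta\min\{m,n\}))$ | $0$ |

Take $h=w=d$ and $N=1$ in Theorem 6. Then $\varepsilon=O(\sqrt{k/n})$ forces $\delta=\Omega((k/n)^{3/2})$. So (1) fails at rank $k+1$, although the leading $k$ singular vectors are incoherent and the gap is large. Two steps in the argument of [1] bear on this: it checks individual outputs instead of all events, and its estimate of the entries of $T_{\le k}$ omits the singular values.

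### 7.3 Limitations

**Modelling.** Like [1], Theorems 2 and 3 omit phase estimation and sketching errors. Theorem 4 covers polynomial filters exactly, but not hardware errors or Tang's sketching step.

**Data conditions.** Theorems 2 and 3 cover only pairs that meet their hypotheses. Theorem 4 has no such restriction, but it modifies the algorithm, and the fallback in $\mathcal A^{\rm unif}$ is added randomness. Sparse data weaken Theorems 3 and 4, through small $r_i$ or large $K$.

**Scope.** The results are theoretical, and we report no experiments.

## 8 Related Works

**Differentially private recommendation.** The closest work is [1], from which we take the question, the model and the idea of combining incoherence with sampling. Machanavajjhala, Korolova and Das Sarma [18] obtain pure DP by mixing an arbitrary recommender with the uniform distribution. For mixing weight $\gamma$ their bound is $\varepsilon=\ln(1+n(1-\gamma)/\gamma)$. Our fallback uses that idea, and the stability of the filtered row gives a much smaller $\varepsilon$. Jain, Thakkar and Thakurta [20] obtain joint DP for matrix completion by adding noise.

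**Quantum DP.** Angrisani, Doosti and Kashefi [14] derive privacy from the overlap of quantum encodings and from $\ell^2$ subsampling. Mukherjee, Asghar and Brennen [15] exploit measurement randomness for counting queries. Neither analyses the truncated SVD. Our conversion from overlap to privacy comes from [13].

**Perturbation tools.** Hardt and Roth [16] and d'Orsi and Novikov [17] use coherence and spectral gaps to reduce the noise needed to release singular subspaces. General expansions and identities for the truncated SVD appear in [9, 21]. Lemma 1 is specific to a rank-one change of a rank-$k$ matrix, which is why it needs no gap.

## 9 Conclusion and Future Work

On incoherent databases of rank $k$, the two algorithms have privacy parameters $\varepsilon=O(k/n)$ and $\delta=O(k^2/(n\min\{m,n\}))$, and these are optimal. At higher rank, a hard cutoff needs a gap condition, while a soft threshold with a timeout is private on every database. Two questions remain: the privacy of Tang's sketching step, and the optimal dependence on $K$ in Theorem 4.

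## A Deferred Proofs

Throughout, $B_1,B_2,\dots$ are consecutive blocks of $w$ items.

### A.1 Proof of Theorem 5

Let $T=(I_k+e_1e_2^\top)\otimes J_{h\times w}$. Users in the first group like $B_1\cup B_2$, and users in group $\ell\ge2$ like $B_\ell$. The projectors $P,Q$ average within blocks, so $T$ is $1$-incoherent. Also $\sigma_k(T)\ge0.6\sqrt{hw}$.

For large $h,w$, Lemma 2 shows that every neighbour is $4$-incoherent. If $q$ lies in block $B$, it also shows that row $p$ of the reconstruction changes by
$$\Delta=s\Big(\frac{1-1/h}{w}\mathbf 1_B+\frac1he_q\Big)+\rho,\qquad|\rho|=O\Big(\frac1{h\sqrt w}+\frac1{w\sqrt h}\Big)=o(w^{-1/2}).\tag{11}$$
In particular $|\Delta|=o(1)$. The entries of $\Delta$ sum to $s+o(1)$ over $B$, and to $o(1)$ over any other block. In each case below we query user $p$.

*Part 1.* Take $p$ in group 2, $q\in B_1$ and $s=1$. Then $\pi(B_1)=0$. By (11), the new row has squared norm $w+o(1)$, of which at least $(1-o(1))(1/w+1/h^2)$ lies on $B_1$. The claim follows from $\delta\ge\pi'(B_1)$.

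*Part 2.* If $h>w$, this follows from part 1. Otherwise $|\rho|=o(1/h)$. Take $p$ in group 2, $q\in B_2$ and $s=-1$. The new entry at $q$ is $(1-1/h)(1-1/w)+o(1/h)$, and the new squared row norm is $w-2+o(1)$. Hence
$$\pi(q)=\frac1w,\qquad\pi'(q)=\frac1w\Big(1-\frac{2+o(1)}h\Big).$$
So $\delta\ge\pi(q)-e^{1/h}\pi'(q)=(1-o(1))/(hw)$.

*Part 3.* Take $p$ in group 1, $q\in B_1$ and $s=-1$. Then $\pi(B_1)=1/2$, and
$$\pi'(B_1)=\frac{w-2+o(1)}{2w-2+o(1)}=\frac12\Big(1-\frac{1+o(1)}w\Big).$$
So $\delta\ge\pi(B_1)-e^{1/(2w)}\pi'(B_1)=(1-o(1))/(4w)$. ∎

### A.2 Proof of Theorem 6

**The family.** For $0\le t\le d$, obtain $T^{(t)}$ from $I_k\otimes J_{h\times w}$ by adding a user $p$. This user's row $x^\top$ marks the first $d$ items of $B_1$ and the first $t$ items of $B_2$. Consecutive databases are neighbours. Each has rank at most $k+1$ and $D\le2w$.

Let $Q_0$ average within item blocks, and put $y=Q_0x$ and $z=x-y$. Then
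$$G=hw\,Q_0+xx^\top,\qquad|y|^2=(d^2+t^2)/w,\qquad|x|^2\le2d.$$
The spectrum of $G$ has three parts.

- The top eigenvalue $\lambda$ lies in $[hw+|y|^2,\ hw+|x|^2]$. Its unit eigenvector $v$ is proportional to $(\lambda I-hwQ_0)^{-1}x$, and hence to $y+\kappa z$. Here $\kappa=1-hw/\lambda\le2d/(hw)$.
- The space $\operatorname{range}(Q_0)\cap y^\perp$ has dimension $k-1$ and eigenvalue $hw$. It is orthogonal to $x$ and $z$.
- All other eigenvalues are at most $|x|^2\le2w$, by Weyl's inequality.

Thus $\sigma_k^2=hw$ and $\Gamma\ge(h-2)w$. From $P\preceq TT^\top/\sigma_k^2$ and $Q\preceq G/\sigma_k^2$ we get $P_{ii}\le2/h$ and $Q_{jj}\le(h+1)/(hw)$. So the databases are $3$-incoherent.

Row $p$ of the truncation is $(x^\top v)v^\top$, and
$$r_p^2=(x^\top v)^2=\lambda-hw|Q_0v|^2\ge|y|^2\ge d^2/w.$$

Let $\pi_t$ be the output distribution for user $p$ on $T^{(t)}$. On $B_2$, the vector $y$ is constant with value $t/w$, and the entries of $z$ sum to zero. So $y+\kappa z$ has squared norm at least $t^2/w$ on $B_2$, and it vanishes there when $t=0$. Its total squared norm is at most $2d^2/w+8d^3/(hw)^2\le3d^2/w$. Therefore
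$$\pi_0(B_2)=0,\qquad\pi_t(B_2)\ge\frac{t^2}{3d^2}.\tag{12}$$

**Part 1.** Let $\beta_t$ be the probability on $T^{(t)}$ that at least one of the $N$ outputs lies in $B_2$. Take $t=\lfloor\min\{1/\varepsilon,S^{-1/2}\}\rfloor$, so that $1\le t\le d$ and $St^2\le1$. By (12),
$$\beta_0=0,\qquad\beta_t\ge1-e^{-St^2/3}\ge St^2/4.$$
Privacy gives $\beta_{u+1}\le e^\varepsilon\beta_u+\delta$ for each $u$. Hence $\beta_t\le te^{t\varepsilon}\delta\le e\,t\delta$. It follows that
$$\delta\ge\frac{St}{4e}\ge\frac1{8e}\min\{S/\varepsilon,\sqrt S\},$$
and $8e<22$.

**Part 2.** With $d=w$, the databases $T^{(0)}$ and $T^{(w/2)}$ are user-level neighbours. Query a user $i\ne p$ whose row is $\mathbf 1_{B_1}^\top$. The matrix $T^{(0)}$ has rank $k$, so on it $B_2$ has probability zero.

On $T^{(w/2)}$, the vector $z$ is supported on $B_2$ and $|z|=\sqrt w/2$. Also $\kappa\ge1/(h+1)$ and $|y+\kappa z|^2\le|x|^2=3w/2$. Hence
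$$\frac{T_iQz}{|z|}=\frac{(T_iv)(v^\top z)}{|z|}=\frac{w\kappa|z|}{|y+\kappa z|^2}\ge\frac{\kappa\sqrt w}3.$$
Since $|T_iQ|^2\le w$, the block $B_2$ has probability at least $\kappa^2/9\ge1/(9(h+1)^2)$.

**No gap.** Let $H=(J_{3\times3}-I_3)\otimes J_{w\times w}$. Its nonzero eigenvalues are $2w,-w,-w$. For $\ell=1,2$, let $H^{(\ell)}=H+e_je_j^\top$ for some $j\in B_\ell$. All three matrices have rank at most $4$ and $\sigma_2=w$. The diagonal entries of their projectors are at most $3w/\sigma_2^2=3/w$, so they are $5$-incoherent for $k=2$.

The update is positive semidefinite. So $-w$ is the smallest eigenvalue of $H^{(\ell)}$, and it is simple. Its unit eigenvector $z_\ell$ is the $(-w)$-eigenvector of $H$ that vanishes on $B_\ell$. Apply Weyl's inequality, and Lemma 3 for the top eigenvector, to obtain
$$\big|H^{(\ell)}_{\le2}-\big(\tfrac23J-w\,z_\ell z_\ell^\top\big)\big|=O(1).$$
The top component alone gives $r_i^2=\Omega(n)$ in all three matrices.

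Up to an error of norm $O(1)$, a user in the first group has blockwise values $(\frac23,\frac23,\frac23)$ for $\ell=1$ and $(\frac16,\frac23,\frac76)$ for $\ell=2$. The probability of $B_1$ therefore tends to $1/3$ and $1/66$, respectively. Both databases are neighbours of $H$, so
$$\tfrac13-o(1)\le e^{2\varepsilon}\big(\tfrac1{66}+o(1)\big)+(1+e^\varepsilon)\delta.$$
This forces $\varepsilon+\delta=\Omega(1)$. ∎

### A.3 Proof of Theorem 7

Use the family $T^{(t)}$ with $k=2$, $h=(m-1)/2\ge5$ and $d=w=n/2$. The ramp has $\tau^2=mn/5$, and $hw\ge\tau^2\ge4w$. Hence $F=T^{(t)}_{\le2}$ and $|F_p|^2\ge n/2$ for every $t$.

Take $t=\lceil3w\sqrt\gamma\rceil$. The range of $\gamma$ ensures that $t\le w$ and $t\le2n\sqrt\gamma$. By (12) and the accuracy requirement, the mechanism outputs an item of $B_2$ with probability at most $\gamma$ on $T^{(0)}$, and at least $2\gamma$ on $T^{(t)}$. These databases differ in $t$ records, so $e^{t\varepsilon}\ge2$. Therefore
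$$\varepsilon\ge\frac{\ln2}{2n\sqrt\gamma}\ge\frac1{3n\sqrt\gamma}.\qquad∎$$
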